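# Local search finds a nearly optimal discriminant projection for log-concave groups

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The theory of projection pursuit discriminant analysis describes the global minimum of the projection index, whereas an optimiser returns a local one. We determine how much is lost when two log-concave groups are separated by one cut on a projection. Once the balance between the two error rates is fixed, every local minimum exceeds the global minimum by at most the square of its larger error rate. The bound is sharp, needs no symmetry and does not depend on the dimension. It carries over to the kernel-based index under an explicit condition on the bandwidth. Consequently, if the best hyperplane has error $R^*$, local search attains $R^*+O(R^{*2})+\varepsilon$ in time polynomial in the dimension and in $1/\varepsilon$. No efficient statistical query procedure can remove the quadratic term. With two cuts, no such procedure comes within a constant factor of the best projection.

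*Some key words*: Bandwidth; Discriminant analysis; Floating body; Half-space depth; Local minimum; Log-concave density; Statistical query.

## 1. INTRODUCTION

Projection pursuit discriminant analysis (Posse, 1992) selects the direction with the smallest estimated probability of misclassification. Renaud (2002) proves that the global minimiser is consistent, with either kernel or wavelet density estimates. He also stresses that the empirical index has local minima, and is surprised that good directions are still found in ten dimensions. He asks for a choice of bandwidth that takes the optimiser into account.

Some assumption on the groups is needed to explain this success. For arbitrary data it is NP-hard to find a hyperplane appreciably better than guessing, even when an almost perfect one exists (Guruswami & Raghavendra, 2009). We assume that each group has a log-concave density. This nonparametric class includes the Gaussian and the skewed Beta scenarios of Renaud (2002), although not his bimodal ones. The groups may differ in shape, and Bayes' rule need not be linear.

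Our results rest on one inequality. If a hyperplane cuts off probability $p$ from a log-concave distribution, then every half-space containing the centroid of the section has probability at least $p(1-p)$.

Earlier work is reviewed in § 2. In § 3 we prove the inequality and apply it to the local minima of the true index. Section 4 treats the empirical index, the bandwidth and the running time. The example of § 5 shows that the inequality and the bound on local minima are sharp. Section 6 shows that the quadratic loss is not peculiar to local search, and that the restriction to one cut is essential.

## 2. BACKGROUND

### 2·1. *Log-concave densities*

Log-concavity is preserved by projection and by convolution. Let $g$ be a univariate log-concave density with distribution function $F$ and standard deviation $\sigma$. Then $F$ and $1-F$ are log-concave, a deviation of $s\sigma$ from the mean has probability at most $e^{1-s}$, and

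$$\frac{F(1-F)}{\sqrt3\,\sigma}\leqslant g\leqslant\frac1\sigma; \tag{2·1}$$

see Bobkov (1999, § 4) and Lovász & Vempala (2007, § 5).

Let $X$ have a log-concave density $f$ on $R^M$, where $M\geqslant2$, and put $p(\theta,t)=\mathrm{pr}(\theta'X>t)$. Suppose that $|\theta|=1$ and $0<p(\theta,t)<1$. Write $f^\theta$ for the density of $\theta'X$, and $c=E(X\mid\theta'X=t)$ for the centroid of $f$ on the hyperplane. The derivative of $p$ in the direction $(\theta^*,t^*)$ is

$$\frac{d}{ds}\,p(\theta+s\theta^*,t+st^*)\Big|_{s=0}=f^\theta(t)\,(\theta^{*\prime}c-t^*). \tag{2·2}$$

This classical formula follows by writing nearby hyperplanes as graphs and using dominated convergence. Indeed $f$ decays exponentially, and it is continuous almost everywhere on any hyperplane that meets the interior of its support.

We need the planar case of a theorem of Ball (1988). The version without symmetry is in Brazitikos et al. (2014, § 2.5).

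LEMMA 1. *Let $g$ be a log-concave density on $R^2$ with the origin interior to its support. For unit vectors $e$ define $\rho(e)^2=2\int_0^\infty r\,g(re)\,dr$. Then $\{re:|e|=1,\ 0\leqslant r\leqslant\rho(e)\}$ is a convex body.*

If $f$ is centrally symmetric, the constraint $p(\theta,t)\leqslant q$ is convex for $q<\frac12$. This is the floating body theorem of Meyer & Reisner (1991), found independently by Ball; see Bobkov (2010) for measures and Lagoa et al. (2005) for its use in optimisation. Without symmetry it fails, already for a triangle (Nagy et al., 2019). The best dimension-free substitute known to us replaces quantiles by tail means and loses a factor $e$ in probability (Huang et al., 2019).

### 2·2. *Discriminant analysis*

Consider two groups with densities $f_1,f_2$ and known positive proportions $\pi_1,\pi_2$, and let $X_g$ have density $f_g$. The hyperplane $(\theta,t)$ assigns $x$ to the second group when $\theta'x>t$. Its error rates are

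$$\alpha(\theta,t)=\mathrm{pr}(\theta'X_1>t),\qquad\beta(\theta,t)=\mathrm{pr}(\theta'X_2\leqslant t).$$

Its total error is $\pi_1\alpha+\pi_2\beta$, and $R^*$ denotes the infimum over all hyperplanes.

Anderson & Bahadur (1962) find the admissible hyperplanes for two Gaussian groups. For symmetric log-concave groups, the floating body theorem makes the search for prescribed error rates a convex problem. For general log-concave groups, the comparison with tail means leads to the factor $e$.

A related literature assumes instead that the pooled population is regular, for example isotropic log-concave, and allows arbitrary labels. Neither model contains the other. In that setting, error $O(R^*)+\varepsilon$ is attainable in polynomial time (Awasthi et al., 2017), and Diakonikolas et al. (2020) obtain it from stationary points of a smoothed loss. Errors $R^*+\varepsilon$ and, on the sphere, $(1+\varepsilon)R^*$ are obtained with a power of $M$ that grows as $\varepsilon\to0$ (Kalai et al., 2008; Daniely, 2015). Our factor is $1+O(R^*)$, with a polynomial of fixed degree.

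### 2·3. *Projection pursuit*

For $G$ groups, the index of Posse (1992) and Renaud (2002) is

$$\Pi(\theta)=1-\int\max_g\{\pi_gf_g^\theta(x)\}\,dx.$$

For two groups, $\min\Pi=R^*$ whenever the best projection needs only one cut. This is so for all log-concave groups that differ by a translation, since their projections have monotone likelihood ratios.

Different local minima may trade one error rate against the other. This trade-off has one parameter and can be scanned. For $|\tau|<1$, place the cut so that $\alpha-\beta=\tau$, and let $\Pi_\tau(\theta)$ be the resulting total error. As $\alpha$ decreases and $\beta$ increases with $t$,

$$\Pi_\tau(\theta)=\pi_1\tau+\min_t\max\{\alpha(\theta,t)-\tau,\ \beta(\theta,t)\}, \tag{2·3}$$

and $R^*=\inf_\tau\inf_\theta\Pi_\tau(\theta)$.

Horowitz (1992) studies a kernel-smoothed error count, and Hall & Kang (2005) study bandwidths for classification. Neither treats local minima. Mei et al. (2018) transfer critical points from a population risk to its empirical version. That approach presupposes knowledge of the population risk, which is the main issue here.

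## 3. LOCAL MINIMA OF THE TRUE INDEX

Write $\Psi(p)=p(1-p)$.

THEOREM 1. *Let $X$ have a log-concave density on $R^M$. Suppose that $p=\mathrm{pr}(\theta'X>t)$ lies in $(0,1)$, and let $c=E(X\mid\theta'X=t)$. Then every closed half-space containing $c$ has probability at least $\Psi(p)$.*

*Proof.* Translate so that $c=0$, and hence $t=0$. It suffices to treat a half-space $\{v'x\geqslant0\}$, and the claim is clear if $v$ is parallel to $\theta$. Otherwise $(U,Y)=(v'X,\theta'X)$ has a log-concave density $g$ with

$$\int u\,g(u,0)\,du=0. \tag{3·1}$$

The line $y=0$ meets the interior of the support of $g$, and the origin is the centroid of that section. The origin is therefore an interior point.

As in the work of Ball and Bobkov on the symmetric case, we replace $g$ by the convex body $K$ of Lemma 1. By polar integration, the area of $K$ inside any cone with apex at the origin equals the probability of that cone. Thus $K$ has area 1, its part above $y=0$ has area $p$, and its part in $u\geqslant0$ has area $\mathrm{pr}(U\geqslant0)$. Moreover, (3·1) says exactly that the origin bisects the horizontal chord of $K$.

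After an area-preserving rescaling of the axes, this chord has endpoints $(\pm1,0)$. Let the vertical chord have endpoints $(0,a)$ and $(0,-b)$, with $a,b>0$. A supporting line at $(-1,0)$ gives $K\subset\{u\geqslant-1+ky\}$ for some real $k$. Consider the wedge

$$W=\{(u,y):u\leqslant1-y/a,\ u\leqslant1+y/b\}.$$

The segment from $(1,0)$ to any point of $K\cap\{u\leqslant0\}$ meets the vertical chord, so $K\cap\{u\leqslant0\}\subset W$. The set $W\cap\{u\geqslant0\}$ is a triangle of area $(a+b)/2$ contained in $K$. Let $e_+$ and $e_-$ be the areas of $K\setminus W$ above and below $y=0$. Then

$$\mathrm{pr}(U\geqslant0)=(a+b)/2+e_++e_-. \tag{3·2}$$

The parts of $K\cap W$ above and below $y=0$ have positive areas $P=p-e_+$ and $Q=1-p-e_-$. The upper part lies in

$$\{y\geqslant0,\ -1+ky\leqslant u\leqslant1-y/a\},$$

which has area $2/(1/a+k)$ when $1/a+k>0$. Hence $2/P\geqslant1/a+k$, an inequality that is trivial when $1/a+k\leqslant0$. In the same way $2/Q\geqslant1/b-k$. Adding eliminates $k$:

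$$\frac1P+\frac1Q\geqslant\frac12\Big(\frac1a+\frac1b\Big)\geqslant\frac2{a+b}.$$

Both partial derivatives of $H(x,y)=xy/(x+y)$ lie in $[0,1]$ on the positive quadrant. Therefore

$$\Psi(p)=H(P+e_+,Q+e_-)\leqslant H(P,Q)+e_++e_-\leqslant(a+b)/2+e_++e_-,$$

and (3·2) completes the proof. □

A first consequence is a floating body theorem without symmetry, in which the factor $e$ is replaced by $1+O(q)$.

COROLLARY 1. *Let $X$ have a log-concave density, and let $\ell_1,\ldots,\ell_n$ be affine functions with $\mathrm{pr}\{\ell_i(X)\geqslant0\}\leqslant q<\frac14$. Then every convex combination $\ell$ of them satisfies*

$$\mathrm{pr}\{\ell(X)\geqslant0\}\leqslant\tfrac12\{1-(1-4q)^{1/2}\}=q+q^2+O(q^3).$$

*Proof.* By Theorem 1, all the $\ell_i$ are negative at the centroid of any section with $p=\frac12$. Thus $\ell$ is never identically zero, and $p=\mathrm{pr}\{\ell(X)\geqslant0\}$ is continuous in the weights. If $0<p<1$, some $\ell_i$ is nonnegative at the centroid of the section $\{\ell=0\}$. Hence $\Psi(p)\leqslant q$ for all weights. By continuity, $p$ stays below the smaller root of $\Psi(p)=q$. □

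Theorem 1 also gives directions of descent. If $p(\theta^*,t^*)<\Psi\{p(\theta,t)\}$, the half-space $\{\theta^{*\prime}x\geqslant t^*\}$ cannot contain $c$. By (2·2),

$$p(\theta^*,t^*)<\Psi\{p(\theta,t)\}\quad\Longrightarrow\quad\frac{d}{ds}\,p(\theta+s\theta^*,t+st^*)\Big|_{s=0}<0. \tag{3·3}$$

The same holds for lower tails. A sufficiently better rule, however distant, thus indicates a small move that lowers all the error rates at once.

THEOREM 2. *Suppose that all the groups have log-concave densities.*

(i) *For two groups, let $\theta$ be a local minimum of $\Pi_\tau$, with error rates $\alpha$ and $\beta$. Then*

$$\Pi_\tau(\theta)\leqslant\inf_{\theta^*}\Pi_\tau(\theta^*)+\max(\alpha,\beta)^2.$$

(ii) *For $G$ groups, let $\theta$ be a local minimum of $\Pi$ at which the optimal regions are consecutive intervals, one for each group, with cuts $t_1<\ldots<t_{G-1}$. Let $p_1,\ldots,p_{2G-2}$ denote the probabilities $\mathrm{pr}(\theta'X_g>t_g)$ and $\mathrm{pr}(\theta'X_{g+1}\leqslant t_g)$, for $g<G$. No other direction and cuts make each of these probabilities smaller than the corresponding $p_i-p_i^2$.*

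*Proof.* For (i), put $e=\Pi_\tau(\theta)-\Pi_\tau(\theta^*)$. The error rates at $\theta^*$ are $\alpha-e$ and $\beta-e$. If $e>\max(\alpha,\beta)^2$, they are smaller than $\Psi(\alpha)$ and $\Psi(\beta)$, which also forces $0<\alpha,\beta<1$. By (3·3), an arbitrarily small move lowers both $\alpha$ and $\beta$. By (2·3) it lowers $\Pi_\tau$, a contradiction.

For (ii), the total error of a rule with ordered cuts is a positive combination of the $p_i$. If a better rule of the kind described existed, (3·3) would give an arbitrarily small move that lowers every $p_i$. The new total error bounds $\Pi$ at the new direction, which is again a contradiction. □

## 4. NUMERICAL ASPECTS

### 4·1. *The bandwidth*

Suppose that $N\geqslant2$ independent observations $X_{gi}$ are available from each of two groups. With a Gaussian kernel and bandwidth $h\leqslant1$, the estimated error rates are

$$\hat\alpha(\theta,t)=\frac1N\sum_{i=1}^N\Phi\Big(\frac{\theta'X_{1i}-t}{h|\theta|}\Big),\qquad\hat\beta(\theta,t)=\frac1N\sum_{i=1}^N\Phi\Big(\frac{t-\theta'X_{2i}}{h|\theta|}\Big),$$

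where $\Phi$ is the standard normal distribution function. Let $\hat t(\theta)$ be the unique cut with $\hat\alpha-\hat\beta=\tau$, and let $\hat\Pi_\tau(\theta)=\pi_1\hat\alpha+\pi_2\hat\beta$ at this cut. Both are smooth functions of $\theta$.

Call $\theta$ oriented if $\min(\hat\alpha,\hat\beta)\leqslant\frac12$ at $\hat t(\theta)$. This holds whenever the estimated median of the first group does not exceed that of the second, so one of $\pm\theta$ is always oriented. Any move that lowers $\hat\Pi_\tau$ preserves the property.

THEOREM 3. *Let $f_1$ and $f_2$ be log-concave, with means of norm at most $\kappa$ and covariance eigenvalues in $[1,\kappa^2]$, where $\kappa\geqslant2$. Suppose that some hyperplane has error rates at most $a$ and $b$, where $0<a,b\leqslant\frac16$. Put $\bar a=a+2a^2$, $\bar b=b+2b^2$ and $\tau=\bar a-\bar b$. Then, with probability at least $1-1/N$, every oriented unit vector $\theta$ satisfies*

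$$\alpha\{\theta,\hat t(\theta)\}\leqslant\bar a+r(\theta),\qquad\beta\{\theta,\hat t(\theta)\}\leqslant\bar b+r(\theta),$$

*where*

$$r(\theta)=\frac{C}{\min(a,b)}\Big\{|\nabla\hat\Pi_\tau(\theta)|+h^2+\Big(\frac{M\log^3N}{Nh}\Big)^{1/2}\Big\} \tag{4·1}$$

*and $C$ is bounded by a fixed power of $\kappa$.*

All remaining proofs are given in the Appendix. Theorem 3 does not limit the number of local minima. For fixed $a$, $b$ and $\kappa$, it shows that all the oriented ones are good once $h\to0$ and $Nh/(M\log^3N)\to\infty$. The guarantee therefore holds for any descent method that reaches a nearly stationary point, from any oriented start.

The bound (4·1) also gives a bandwidth criterion that accounts for the optimiser. It is smallest when

$$h\asymp(M\log^3N/N)^{1/5}.$$

Apart from the logarithm, this exceeds the usual bandwidth for density estimation by a factor $M^{1/5}$. It agrees qualitatively with the preference for large bandwidths in the simulations of Renaud (2002). We have not proved a matching lower bound for this choice.

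### 4·2. *An optimisation algorithm*

The algorithm standardises the data and adds a very small Gaussian jitter. It runs gradient descent on $\hat\Pi_\tau$ for a grid of values of $\tau$, and keeps the hyperplane with the smallest training error. The first two steps remove the conditions on the means and covariances.

COROLLARY 2. *Let $f_1$ and $f_2$ be arbitrary log-concave densities on $R^M$, and suppose that some hyperplane has error rates $a_0,b_0\leqslant\frac17$. For any $\varepsilon\in(0,1)$, the algorithm returns, with probability at least* 0·9, *a hyperplane with total error at most*

$$\pi_1(a_0+2a_0^2)+\pi_2(b_0+2b_0^2)+\varepsilon.$$

*The numbers of observations and of gradient steps are bounded by a fixed polynomial in $M$ and $1/\varepsilon$. In particular, for equal proportions and $R^*<1/14$, the error is at most $R^*+4R^{*2}+\varepsilon$.*

Each step requires projecting the data and solving one monotone equation for the cut. The values $a_0$ and $b_0$ need not be known.

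## 5. EXAMPLE

Let the first group be uniform on a triangle. Take an interior point $x$ with barycentric coordinates $x_1,x_2,x_3<\frac12$, and let the second group be the reflection of the first through $x$. A cut through $x$ makes the two error rates equal, so $\Pi_0(\theta)=\mathrm{pr}(\theta'X_1>\theta'x)$.

A line through $x$ that cuts off the third vertex meets the two adjacent sides at fractions $s_1$ and $s_2$ of their lengths, where $x_1/s_1+x_2/s_2=1$. It cuts off probability $s_1s_2$, which has a strict minimum $4x_1x_2$ at $s_i=2x_i$. The same calculation applies at the other vertices. Hence $\Pi_0$ has strict local minima with values $4x_1x_2$, $4x_1x_3$ and $4x_2x_3$.

Fix $p\in(0,1)$, take $x_1=p/2$ and let $x_2$ increase to $\frac12$. The first two values tend to $p$ and $p(1-p)$. The constant in Theorem 2(i) is therefore best possible, even for strict local minima. In the limit, $x$ is the midpoint of a chord that cuts off probability $p$, and it lies in a half-plane of probability $p(1-p)$. Theorem 1 thus holds with equality for every $p$.

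## 6. OTHER OPTIMISERS AND SEVERAL CUTS

A statistical query procedure (Kearns, 1998) adaptively chooses functions of an observation and its label, with values in $[-1,1]$. It receives their expectations up to a given tolerance, the errors being arbitrary within that tolerance. Kernel estimates and wavelet coefficients of projected data are, after scaling, averages of such functions. A tolerance $M^{-k}$ corresponds to the precision of a sample of polynomial size. The next result concerns this model of computation.

THEOREM 4. *Take equal proportions and fix an integer $k\geqslant1$. There is a constant $c_k>0$ such that the following holds for every $p\in(0,c_k)$ and all sufficiently large $M$. Consider any procedure, possibly randomised, that makes at most $\exp(M^{1/3})$ queries of tolerance $M^{-k}$.*

(i) *There are two log-concave groups with $p/4\leqslant R^*\leqslant p$, and valid answers to the queries, for which the rule returned has error at least $R^*+c_kR^{*2}$ with probability at least $\frac12$. The rule may be of any form.*

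(ii) *Suppose that the rule returned depends on a single projection. There are two log-concave groups for which a rule with one projection and two cuts has error at most $p$, and valid answers for which the rule returned has error at least $c_kp\{\log(1/p)\}^{1/2}$ with probability at least $\frac12$.*

Corollary 2 and part (i) identify $R^{*2}$ as the order of the loss incurred by efficient search with one cut. Part (ii) shows that the unrestricted index $\Pi$ admits no guarantee within a constant factor in this model, whichever density estimator is used. We leave open the exact approximation factor for two cuts.

## APPENDIX

### *Proof of Theorem 3*

Here $C$ denotes constants bounded by fixed powers of $\kappa$. Put $\eta=|\nabla\hat\Pi_\tau(\theta)|$ and $\zeta=\{M\log^3N/(Nh)\}^{1/2}$. The conclusion is trivial if $r(\theta)\geqslant1$. By enlarging the constant in (4·1), we may therefore assume that $\zeta\leqslant1$, that $h\leqslant\frac14$, and that the quantity $r_1$ below is at most $1/60$.

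Let $(\theta^*,t^*)$ be the given hyperplane, with $|\theta^*|=1$. The cut lies between the two projected medians, so $|t^*|\leqslant2\kappa$. Write $D$ for differentiation in the direction $(\theta^*,t^*)$.

The expectations $\alpha_h=E\hat\alpha$ and $\beta_h=E\hat\beta$ are the error rates for the log-concave groups $X_g+hZ$, where $Z$ is standard normal on $R^M$. By (2·1), all projected densities are bounded by 1, with or without smoothing.

*Sampling error.* We first show that, with probability at least $1-1/N$,

$$|\hat\alpha-\alpha_h|+|\hat\beta-\beta_h|+|D\hat\alpha-D\alpha_h|+|D\hat\beta-D\beta_h|\leqslant C\zeta \tag{A·1}$$

for all unit $\theta$ and all $t$. Let $P$ and $P_N$ be the true and empirical distributions of the first group, and put $\delta=M\log N/N$. Intersections of at most three half-spaces have Vapnik–Chervonenkis dimension $O(M)$. The relative deviation inequalities (Boucheron et al., 2005, § 5.1) give, with probability at least $1-1/(4N)$,

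$$|P_N(B)-P(B)|\leqslant C[\{P(B)\delta\}^{1/2}+\delta] \tag{A·2}$$

for all such sets $B$.

Let $u=\theta'x-t$ and $\ell(x)=\theta^{*\prime}x-t^*$, and let $\phi_h$ be the $\mathcal N(0,h^2)$ density. Then $\hat\alpha$ and $D\hat\alpha$ are the sample means of

$$\Phi(u/h),\qquad\phi_h(u)\ell(x)-(\theta'\theta^*)\,u\phi_h(u).$$

The functions $\Phi(u/h)$ and $u\phi_h(u)$ have total variation in $u$ bounded by an absolute constant. By (A·2), their sample means are within $C\delta^{1/2}$ of their expectations.

Since $\ell(X_1)$ has exponential tails, we can choose $L=C\log N$ so that $E\{|\ell|I(|\ell|>L)\}\leqslant1/N$ and so that, with probability at least $1-1/(4N)$, all $|\ell(X_{1i})|\leqslant L$. With $\ell$ clipped at $\pm L$, the function $\phi_h(u)\ell$ equals

$$\int_0^\infty\!\!\int_0^L\Big|\frac{d\phi_h(v)}{dv}\Big|\,I(|u|\leqslant v)\{I(\ell>s)-I(\ell<-s)\}\,ds\,dv.$$

The sets appearing here have probability at most $2v$. By (A·2), the sampling error for $\phi_h(u)\ell$ is at most

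$$CL\{(\delta/h)^{1/2}+\delta/h\}+1/(Nh)\leqslant C\zeta.$$

The second group is treated in the same way, and (A·1) follows.

*Smoothing error.* Let $S$ be either tail function of a log-concave density bounded by 1, and let $S_h$ be its convolution with $\phi_h$. Whenever $S(t)>0$,

$$S_h(t)\leqslant S(t)+h^2/S(t). \tag{A·3}$$

If $h>S(t)$, this follows from $|S_h-S|\leqslant h$. Otherwise, log-concavity gives $S(t+z)\leqslant S(t)e^{\mu z}$ for some $|\mu|\leqslant1/S(t)$. Hence $S_h(t)\leqslant S(t)\exp[h^2/\{2S(t)^2\}]$, and $e^{x/2}\leqslant1+x$ on $[0,1]$ gives (A·3).

Applying (A·3) at the quantiles of levels $a$ and $b$ in the direction $\theta^*$, and using monotonicity in the cut, we obtain

$$\alpha_h(\theta^*,t^*)\leqslant a+h^2/a,\qquad\beta_h(\theta^*,t^*)\leqslant b+h^2/b. \tag{A·4}$$

*Approximate stationarity.* Work on the event (A·1), at an oriented $\theta$ and at $t=\hat t(\theta)$. Choose $\lambda\in(0,1)$ so that $\lambda\hat\alpha+(1-\lambda)\hat\beta$ has zero derivative in $t$ at this point. On the surface $\hat\alpha-\hat\beta=\tau$, this combination differs from $\hat\Pi_\tau$ by a constant. Its gradient in $(\theta,t)$ is therefore $(\nabla\hat\Pi_\tau,0)$, and

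$$\lambda D\alpha_h+(1-\lambda)D\beta_h\geqslant-\eta-C\zeta.$$

One of the two derivatives is thus at least $-\eta-C\zeta$. By symmetry, suppose that it is $D\alpha_h$.

Let $c$ be the centroid of the section of the smoothed first group. If $\Psi(\alpha_h)\geqslant a$, then (2·1) and (2·2) give $t^*-\theta^{*\prime}c\leqslant C(\eta+\zeta)/a$. By Theorem 1 and the bound on the projected density,

$$\Psi(\alpha_h)\leqslant\alpha_h(\theta^*,\theta^{*\prime}c)\leqslant\alpha_h(\theta^*,t^*)+C(\eta+\zeta)/a.$$

We combine this with (A·1) and (A·4). Whether or not $\Psi(\alpha_h)\geqslant a$, we obtain

$$\Psi(\hat\alpha)\leqslant a+r_1,\qquad r_1=C(\eta+h^2+\zeta)/\min(a,b). \tag{A·5}$$

Put $e=\hat\alpha-\bar a=\hat\beta-\bar b$. As $\theta$ is oriented, $e\leqslant\frac12$. Since $a\leqslant\frac16$,

$$\Psi(\bar a)\geqslant a,\qquad\Psi(\bar a+\tfrac12)-a\geqslant\tfrac14-\tfrac4{81}-\tfrac16>\tfrac1{30}.$$

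Concavity gives $\Psi(\bar a+e)\geqslant a+e/15$ for $0\leqslant e\leqslant\frac12$. Hence (A·5) implies $e\leqslant15r_1$. By (A·1), $\alpha_h\leqslant\bar a+16r_1\leqslant\frac12$, and likewise $\beta_h\leqslant\bar b+16r_1\leqslant\frac12$.

Finally, $1-\alpha\geqslant1-\alpha_h-h\geqslant\frac14$. Inequality (A·3) for the opposite tail then gives $\alpha\leqslant\alpha_h+4h^2$. The same holds for $\beta$, which completes the proof. □

### *Proof of Corollary 2*

It suffices to obtain the bound with $O(\varepsilon)$ in place of $\varepsilon$, for small $\varepsilon$ such that $1/(6\varepsilon)$ is an integer. Each of the finitely many events below can be given probability at least 0·99 with a sample of polynomial size.

*Standardisation.* Standardised projections of log-concave vectors have bounded fourth moments. A pilot sample therefore gives an affine map after which the covariances satisfy $I/2\leqslant\Sigma_1+\Sigma_2\leqslant2I$, the pilot means are within distance 1 of the true means, and their midpoint is the origin. If the pilot means are more than $2+4/\varepsilon$ apart, their perpendicular bisector has error rates below $\varepsilon$ by Chebyshev's inequality, and we return it.

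Otherwise, add independent noise $\varepsilon^2Z$ to each remaining observation. After multiplication by $\varepsilon^{-2}$, the jittered groups satisfy the conditions of Theorem 3 with $\kappa=O(\varepsilon^{-3})$.

Before this rescaling, one of the groups has variance at least $\frac14$ in any given direction, and hence projected density at most 2. The projected noise exceeds $\varepsilon$ in absolute value with probability at most $\varepsilon^2$. Move a cut by $\varepsilon$ so as to enlarge the region of the other group. This converts a hyperplane for the original groups into one for the jittered groups, or conversely, and raises each error rate by at most $5\varepsilon$.

*Descent.* Work with the rescaled data, and let $B=1+\max|X_{gi}|$, which is polynomially bounded by Markov's inequality. At a unit vector $\theta$, the gradient $g=\nabla\hat\Pi_\tau(\theta)$ is orthogonal to $\theta$. The derivative $d$ of $\hat t$ in the direction $g$ is a weighted mean of the $g'X_{ji}$, so $|d|\leqslant B|g|$.

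Along the line $(\theta-sg,\hat t-sd)$, both $\hat\alpha$ and $\hat\beta$ have derivative $-|g|^2$ at $s=0$. Their second derivatives are at most $C_0B^2|g|^2/h^2$ for an absolute constant $C_0$, because $x^j\phi_1(x)$ is bounded for $j\leqslant3$. By the empirical version of (2·3), the step $s=h^2/(C_0B^2)$, followed by normalisation, lowers $\hat\Pi_\tau$ by at least $s|g|^2/2$. From an oriented start, we therefore reach an oriented point with $|g|\leqslant\eta$ in $O\{B^2/(h^2\eta^2)\}$ steps.

*Selection.* Run the descent for the value of $\tau$ associated with each pair $a,b\in\{\varepsilon,2\varepsilon,\ldots,\frac16\}$. One of these pairs is attainable for the jittered groups and has $a\leqslant a_0+6\varepsilon$ and $b\leqslant b_0+6\varepsilon$. Choose $h$ and $\eta$ as suitable fixed powers of $\varepsilon$, and $N$ polynomially large, so that (4·1) is at most $\varepsilon$.

By Theorem 3, the output for this pair, with its cut moved by $\varepsilon$ or $-\varepsilon$ on the standardised scale, has error rates at most $a_0+2a_0^2+O(\varepsilon)$ and $b_0+2b_0^2+O(\varepsilon)$. Among all the shifted outputs, return the one with the smallest weighted training error on the data without jitter. Empirical probabilities of half-spaces are uniformly accurate to $\varepsilon$, so this choice costs at most $2\varepsilon$.

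For equal proportions, apply the result to a hyperplane with error arbitrarily close to $R^*$, and use $a_0^2+b_0^2\leqslant(a_0+b_0)^2$. □

### *Proof of Theorem 4*

We hide a direction by matching moments, following Diakonikolas et al. (2017), and count informative queries as in Feldman et al. (2017). The new task is to keep the groups log-concave while obtaining the stated gaps. Put $m=8k$ and write $\phi=\phi_1$.

For some $T>1$, there is an even density $A$ on $[-T,T]$ with $(\log A)''\leqslant-\frac12$ and with the same first $m$ moments as $\phi$. To construct it, restrict $\phi$ to $[-T,T]$. Correct the moments of orders $0,\ldots,m$ by a linear combination of fixed smooth functions supported in $(-1,1)$, and symmetrise. The correction tends to zero in $C^2$ as $T\to\infty$, so a large $T$ suffices.

*Construction for* (i). Let $\rho$ be the density proportional to

$$\exp\{-y^2/(2p)\}\quad(|y|\leqslant p),\qquad\exp(y+p/2)\quad(y<-p),$$

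and equal to zero for $y>p$. It is log-concave, and its normalising constant tends to 1 from below as $p\to0$.

In the reference model, the first group is $(Y,W)$, where $Y\sim\rho$ and $W\sim\mathcal N(0,I_{M-1})$ are independent. The second group has the law of $-(Y,W)$. The two densities agree on $|y|\leqslant p$ and do not overlap elsewhere. Every rule therefore has error at least $p_0=\int_0^p\rho$, and $p/2\leqslant p_0\leqslant p$ for small $p$.

Choose a smooth density $u_1$ supported in $(-\frac12,\frac12)$. The function $U(s)=\int_{s/T}^1u_1$ is not a polynomial on $(-T,T)$. Hence there is a smooth $u_2$, compactly supported in $(-T,T)$ and orthogonal to all polynomials of degree at most $m$, with $\int u_2U=-1$. Put $u(z,s)=u_1(z)u_2(s)/A(s)$.

For a unit vector $v\in R^{M-1}$, alter the first group by giving $(Y,v'W)$ the density

$$\rho(y)A(s)\{1+\delta p\,u(y/p,s)\}. \tag{A·6}$$

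The coordinates orthogonal to $v$ remain independent standard normal. The second group is again the negative of the first.

In the coordinates $(z,s)=(y/p,s)$, the Hessian of $\log\rho+\log A$ is at most $-pI$ near the support of $u$, provided that $p\leqslant\frac12$. Choose $\delta>0$, depending only on $k$, so small that $\delta|u|\leqslant\frac12$ and the Hessian of $\log(1+\delta pu)$ has norm at most $p$. Then (A·6) is log-concave.

The hyperplane $y=p\,v'w/T$ has equal error rates for the two groups. Since $A$ is even and $\rho$ is even on $[-p,p]$, their common value is

$$p_0+\delta p^2\iint_{z>s/T}\rho(pz)u_1(z)u_2(s)\,dz\,ds\leqslant p_0-\tfrac12\delta p^2$$

for small $p$. Also, (A·6) is at least half of $\rho(y)A(s)$, so every rule has error at least $p_0/2$. Thus

$$p/4\leqslant R^*\leqslant p_0-\tfrac12\delta p^2. \tag{A·7}$$

*Construction for* (ii). Put $\sigma=p/T$. In the reference model, the first group is $\sigma W$ with $W\sim\mathcal N(0,I_M)$, and the second group is $\mathcal N(0,I_M)$. On any projection, the first density exceeds the second for $|x|\leqslant\sigma\{2\log(1/\sigma)\}^{1/2}$. For small $p$, every rule based on one projection therefore has error at least

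$$\phi(1)\,\sigma\{2\log(1/\sigma)\}^{1/2}. \tag{A·8}$$

For a unit vector $v$, alter the first group by giving $v'W$ the density $A$. Both groups are log-concave, and the rule that assigns $\{|v'x|\leqslant p\}$ to the first group has error at most $p$.

*Counting queries.* In either construction, let $E_0$ and $E_v$ denote expectation for a labelled observation under the reference and altered models. Their likelihood ratio $L_v$ is bounded by a constant depending only on $k$. Put $\chi=E_0(L_v-1)^2$.

Conditionally on the label, and on $Y$ in the first construction, $L_v-1$ is a function of the standard normal coordinate along $v$. Its Hermite coefficients of orders $0,\ldots,m$ vanish. Normalised Hermite polynomials of order $j$ along $v$ and $w$ have covariance $(v'w)^j$, and those of different orders are uncorrelated. Hence

$$|E_0\{(L_v-1)(L_w-1)\}|\leqslant\chi|v'w|^{m+1}.$$

For large $M$, independent uniform draws and a union bound give a set $\mathcal V$ of at least $\exp(M^{1/2}/5)$ unit vectors with $|v'w|\leqslant M^{-1/4}$ for distinct $v,w\in\mathcal V$. Let $q$ be a query, and suppose that $E_vq-E_0q>M^{-k}$ for $n$ of these vectors. Summing over them and using the Cauchy–Schwarz inequality, we find

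$$n^2M^{-2k}\leqslant E_0\Big\{\sum_v(L_v-1)\Big\}^2\leqslant\chi(n+n^2M^{-2k-1/4}).$$

Thus $n\leqslant2\chi M^{2k}$ for large $M$. The same applies to $-q$, so $E_0q$ is a valid answer for all but $4\chi M^{2k}$ members of $\mathcal V$.

Fix the random seed and run the procedure with the answers $E_0q$. Treat the indicator that the returned rule misclassifies an observation as one further query. At most $4\chi M^{2k}\{\exp(M^{1/3})+1\}$ vectors make any of these answers invalid, which is less than half of $\mathcal V$ for large $M$.

Let the oracle answer $E_0q$ whenever this is valid. Averaging over the seed, we find a $v$ for which, with probability at least $\frac12$, the error of the returned rule is within $M^{-k}$ of its error in the reference model. For large $M$, part (i) now follows from (A·7) and part (ii) from (A·8). □
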